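# THE EXACT ASYMPTOTIC COMPLEXITY OF INERTIAL EXTRAGRADIENT ALGORITHMS FOR SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial proximal extragradient algorithms for convex composite optimization evaluate two gradients per iteration. We show that, in the worst case, no amount of inertia repays the second evaluation. We consider all deterministic extragradient algorithms, without line search, whose inertial points are affine combinations of the previous main iterates. The class includes the doubly-inertial and overlapped-inertial algorithms of Yu, Wang, Wang and He, started from a single point, with arbitrary adaptive parameters. For each such algorithm we construct a smooth convex problem in dimension $2N$ on which the error after $N$ iterations is at least $(1-o(1))LR^2/(\Delta N^2)$. Here $L$ is the Lipschitz constant of the gradient, $R$ is the initial distance to a solution, and $\Delta\approx1.690$ is an explicit algebraic number. A new doubly-inertial algorithm guarantees $LR^2/(\Delta N^2)$ on smooth convex problems, so the constant is exact for those problems. Thus the extra gradient asymptotically reduces the optimal iteration count by the factor $\sqrt\Delta\approx1.30$, while doubling the cost of an iteration. For large $N$, even FISTA has a smaller worst-case error at equal cost.

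**Keywords.** Extragradient method, Inertial, Lower complexity bound, Optimized gradient method, Composite optimization.

## 1. Introduction

This paper concerns the convex composite problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz continuous gradient, $g$ is closed, proper and convex, and a solution $x^*$ exists. We write $R=\|x_1-x^*\|$, where $x_1$ is the starting point.

The proximal gradient method solves (1.1) with one gradient per iteration. The extragradient method of Korpelevich [12], extended to (1.1) by Nguyen et al. [18], uses two. The first gradient predicts a point $y_k$, and the second, taken at $y_k$, updates the iterate. Recently, Yu, Wang, Wang and He [20] combined this method with two inertial steps:

$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=\mathbf{prox}_{sg}(w_k-s\nabla f(v_k)),\\ x_{k+1}=\mathbf{prox}_{\eta g}(w_k-\eta\nabla f(y_k)).\end{cases}\tag{1.2}$$

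Their doubly-inertial algorithm (DEGA) takes $v_k=x_k+\beta_k(x_k-x_{k-1})$. Their overlapped algorithm (OEGA) takes $v_k=w_k+\beta_k(w_k-w_{k-1})$, so as to use a longer history. They prove convergence for restricted parameters, without a rate.

The purpose of inertia in [20] is to save enough iterations to offset the extra step, and the experiments there are mixed. Both algorithms run faster than an inertial proximal gradient method on Lasso problems. On the Dantzig selector, DEGA needs fewer iterations than that method but more time. We therefore ask how much can be saved with the best step sizes, the best inertial parameters and an unlimited history.

General complexity theory does not settle this question. With $M$ gradients, FISTA [2] guarantees the error $2LR^2/(M+1)^2$. The optimized gradient method (OGM) [7, 11] guarantees $(1+o(1))LR^2/M^2$ when $g=0$, and OptISTA [10] does so for (1.1). Drori [5] proved that OGM is exactly optimal among deterministic first-order methods in high dimension. For $g=0$, these results place the best error of $N$ extragradient iterations asymptotically between

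$$\frac{LR^2}{4N^2}\qquad\text{and}\qquad\frac{LR^2}{N^2}.\tag{1.3}$$

At the left end the extra gradient fully pays for itself, and at the right end it is useless. Stronger lower bounds were obtained recently for gradient descent [13, 19] and the heavy-ball method [14] with predetermined parameters. They do not apply to (1.2), which contains FISTA when $s=0$.

In this paper, we close the gap (1.3). We define an algebraic number $\Delta\approx1.690$ and prove two bounds.

- Consider any deterministic extragradient algorithm, without line search, whose inertial points lie in the affine hull of $x_1,\dots,x_k$. If $n\ge2N$, then on some problem with $g=0$ its error after $N$ iterations is at least $LR^2/\big(\Delta(\sqrt N+4)^4\big)$ (Theorem 3.4).
- An explicit algorithm of this kind has error at most $LR^2/(\Delta N^2)$ for every $N$ and every problem with $g=0$ (Theorem 4.3).

The lower bound applies to (1.1), since $g=0$ is a special case. We prove its sharpness only for $g=0$.

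Our lower bound uses a resisting oracle [16] and smooths a piecewise affine function, as in [5, 9]. Hard functions adapted to an observed history also appear in [8]. The new ingredient is that the oracle reuses the direction that the algorithm discarded from one predictor gradient when it answers the next predictor query. Our upper bound extends the potential argument for OGM (see [3]), and follows [6] in choosing the inertial points so that unwanted inner products cancel.

Section 2 defines the algorithm class and the constant $\Delta$. Section 3 proves the lower bound, and Section 4 presents and analyzes the matching algorithm. Section 5 compares the class with single-gradient methods, and Section 6 concludes.

## 2. Preliminaries

This section collects the definitions and lemmas used in both bounds. We use the Euclidean norm and write $[a]_+=\max\{a,0\}$. We set $\mathbf{prox}_{tg}(x)=\arg\min_z\{g(z)+\frac1{2t}\|z-x\|^2\}$ for $t>0$, and $\mathbf{prox}_{0g}$ is the identity.

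**Definition 2.1.** An *inertial extragradient algorithm* is a deterministic algorithm that receives $L$, $N$ and $x_1$, and computes for $k=1,\dots,N$

$$y_k=\mathbf{prox}_{s_kg}(w_k-s_k\nabla f(v_k)),\qquad x_{k+1}=\mathbf{prox}_{\eta_kg}(\widetilde w_k-\eta_k\nabla f(y_k)),$$

where $s_k,\eta_k\ge0$ and $v_k,w_k,\widetilde w_k\in\operatorname{aff}\{x_1,\dots,x_k\}$. It accesses $f$ only through values and gradients at the points $v_k$ and $y_k$. Each choice may depend arbitrarily on the information already received. For example, $s_k$ may depend on $\nabla f(v_k)$.

The definition covers DEGA and OEGA with $x_0=w_0=x_1$, as well as their extensions to any number of inertial steps. When $g=0$, setting $G_k=\operatorname{span}\{\nabla f(y_1),\dots,\nabla f(y_k)\}$ and $G_0=\{0\}$ gives

$$v_k\in x_1+G_{k-1},\qquad y_k\in x_1+G_{k-1}+\mathbb R\nabla f(v_k),\qquad x_{k+1}\in x_1+G_k.\tag{2.1}$$

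**Lemma 2.2** ([17, Theorem 2.1.5]). *If $f$ is convex with a $1$-Lipschitz gradient, then for all $x,y$,*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.$$

For convex $P:\mathbb R^n\to\mathbb R$, let $f_P(x)=\min_z\{P(z)+\frac12\|z-x\|^2\}$ be its Moreau envelope. It is convex, and its gradient $\nabla f_P(x)=x-\mathbf{prox}_P(x)$ is $1$-Lipschitz [1, Chapter 12].

**Lemma 2.3.** *Let $p=\mathbf{prox}_P(x)$.*

(i) *If $P$ is the maximum of finitely many affine functions, then some convex combination $\pi$ of those active at $p$ satisfies $\nabla\pi=x-p$.*

(ii) *If $Q\ge P$ is convex and $Q(p)=P(p)$, then $\mathbf{prox}_Q(x)=p$, and $f_Q$ and $f_P$ have the same value and gradient at $x$.*

*Proof.* Part (i) restates $x-p\in\partial P(p)$. In (ii), replacing $P$ by $Q$ does not decrease the proximal objective anywhere and does not change it at its minimizer $p$. □

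We now introduce the constant. For $u>0$ and $\lambda\in[0,1]$, define

$$q=(1-\lambda)^2+u^2\lambda^2,\quad r=\frac{u\lambda}{\sqrt q},\quad s=(1+u^2)\lambda,\quad A=\frac{1-\lambda}q,\quad D=1+u^2\lambda-sr.\tag{2.2}$$

For fixed $u$, the function $r$ increases from $0$ to $1$ with $\lambda$. Also,

$$q=1-2\lambda+s\lambda,\qquad D=1-\lambda+s(1-r)=(1+u^2\lambda)(1-r)+(1-\lambda)r.\tag{2.3}$$

**Lemma 2.4.** *The function $D/q$ has a critical point $(u_*,\lambda_*)$ with the following properties. Denote values at this point by a subscript $*$, and put*

$$\Delta:=D_*/q_*,\qquad\nu:=(1-\lambda_*-r_*)/\lambda_*.$$

(i) *The number $\Delta$ is algebraic and $1.689<\Delta<1.691$. With errors below $0.002$,*

$$u_*\approx1.804,\quad r_*\approx0.424,\quad s_*\approx0.877,\quad q_*\approx0.769,\quad D_*\approx1.299,\quad A_*\approx1.033,\quad\nu\approx1.793.$$

(ii) *There is $b>0$ such that*

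$$s_*=2br_*,\quad1+\nu-\nu s_*=b(1+r_*^2),\quad1+2\nu-(1+\nu)s_*=2bA_*,\quad\Delta=1+\nu-bA_*^2.\tag{2.4}$$

*Proof.* (i) For $0<\lambda<1$, use the coordinates $r$ and $X=u\sqrt{1-r^2}$. Then $\lambda=r/(X+r)$, and $D/q$ becomes

$$\Phi(r,X)=r(1-r)X+1-r^3+\frac{r(2-r)(1-r^2)}X+\frac{r^2(1-r)(1-r^2)}{X^2}.$$

Differentiation gives $X^3\partial_X\Phi=r(1-r)\varphi_1$ and $X^2\partial_r\Phi=(X+r)\varphi_2-(1-r)\varphi_1$, where

$$\varphi_1=X^3-(2-r)(1+r)X-2r(1-r^2),\qquad\varphi_2=(2-3r)X^2-2rX-r(1-r)(1+3r).$$

For $r\in[0.4242,0.4243]$, the quadratic $\varphi_2$ has exactly one positive root $X(r)$. This root increases with $r$, because $\partial_r\varphi_2<0$. At the two endpoints, $X(r)\approx1.63351$ and $1.63432$, while $\varphi_1(r,X(r))\approx-0.0030$ and $0.0016$. Hence $\varphi_1$ and $\varphi_2$ have a common zero in

$$[0.4242,0.4243]\times[1.6335,1.6344].$$

We fix such a zero. It is a critical point of $\Phi$, and critical values of a rational function with rational coefficients are algebraic. Bounding each term of $\Phi$ and each formula in (2.2) on this box gives the stated estimates.

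(ii) Regard $s,r,A$ as independent variables in

$$\mathcal L(s,r,A)=1+\nu+\frac{1+\nu-\nu s-sr}{1-r^2}A^2-\big(1+2\nu-(1+\nu)s\big)A.$$

When (2.2) is substituted, $A^2/(1-r^2)=1/q$, and (2.3) gives $\mathcal L=D/q=\Phi$ identically. At the critical point,

$$\partial_s\mathcal L=(1-\lambda_*-r_*-\nu\lambda_*)/q_*=0.$$

Since $A=(1-r^2)(1+r/X)$ has $\partial_XA\ne0$, the chain rule gives $\partial_A\mathcal L=0$ and then $\partial_r\mathcal L=0$ there.

Put $b=(1+\nu-\nu s_*-s_*r_*)/(1-r_*^2)$. The equation $\partial_r\mathcal L=0$ is the first identity in (2.4). It implies $b>0$ and the second identity. The equation $\partial_A\mathcal L=0$ is the third identity, and $\mathcal L=\Delta$ then gives the fourth. □

## 3. A Lower Bound for Inertial Extragradient Algorithms

We first show how an oracle can answer one iteration of an arbitrary algorithm. We then assemble the answers into a single hard function.

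### 3.1. Construction of the oracle

Each iteration costs the oracle in two ways: it must lower the objective level, and it must move the future minimizer farther away. After scaling, these costs will be $\delta$ and $1/q$. The next lemma bounds their weighted sum. In it, $\sigma$ represents the length of the predictor step.

**Lemma 3.1.** *Let $\sigma\in\mathbb R$. Put $u=u_*$ if $\sigma\le\sqrt2$, and $u=1$ otherwise. Let $\kappa,\lambda\in[0,1]$, define $q,r,s$ by (2.2), and suppose that $\lambda=0$ or $\sigma\ge1+\kappa(s-1)$. Then some $\delta\in[\frac12,\frac32]$ satisfies*

$$\delta\ge1-r,\qquad\delta\ge\kappa u^2\lambda+[1-\sigma r]_+,\tag{3.1}$$

$$\frac\delta{D_*}+\frac{q_*}q\le2.\tag{3.2}$$

*Proof.* First let $u=u_*$, so that $3<u^2<4$, and set $\bar\lambda=\sqrt2/(1+u^2)$. On $[0,\bar\lambda]$ we have $0\le s\le\sqrt2$ and $q\le1$. Since $\sqrt2(1+u)\le1+u^2$, we also have $u\lambda\le1-\lambda$ there, that is, $r\le1/\sqrt2$. Differentiating in $\lambda$ on this interval gives

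$$D''=-u(1+u^2)\frac{2(1-\lambda)^2-u^2\lambda^2}{q^{5/2}}\le0,\qquad\Big(\frac1q\Big)''=\frac{6(s-1)^2-2u^2}{q^3}\le0.$$

Thus $D/D_*+q_*/q$ is concave on $[0,\bar\lambda]$. At the interior point $\lambda_*$ its value is $2$, and its derivative vanishes because $(D/q)'=0$. Therefore

$$D/D_*+q_*/q\le2\quad\text{on }[0,\bar\lambda].\tag{3.3}$$

On the same interval, (2.3) and $r\ge u\lambda$ give $D\ge1-r$ and

$$\tfrac12\le1-\lambda\le D\le1+u^2\lambda(1-u\lambda)\le1+\tfrac u4\le\tfrac32.$$

*Case 1: $\sigma\le\sqrt2$ and $\lambda\le\bar\lambda$.* Take $\delta=D$. Only the second inequality in (3.1) remains to be checked. We have $(1+\kappa(s-1))r\le\sigma r\le1$, also when $\lambda=0$. Hence

$$\kappa u^2\lambda+[1-\sigma r]_+\le(1-\kappa)(1-r)+\kappa D\le D.$$

*Case 2: $\sigma\le\sqrt2$ and $\lambda>\bar\lambda$.* Let $\bar q,\bar r,\bar D$ be the values at $\bar\lambda$, and take $\delta=\bar D$. We have $r\ge\bar r$, and $q\ge\bar q$ because $q'=2(s-1)$. So $\delta\ge1-r$, and (3.2) follows from (3.3). Finally, $0\le\kappa s\le\sigma\le\sqrt2$ and $u^2/(1+u^2)>3/4>\bar r$ yield

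$$\kappa u^2\lambda+[1-\sigma r]_+\le1+\sigma\Big(\frac{u^2}{1+u^2}-\bar r\Big)\le1+\sqrt2\Big(\frac{u^2}{1+u^2}-\bar r\Big)=\bar D.$$

*Case 3: $\sigma>\sqrt2$.* Now $u=1$. Take $\delta=\lambda+[1-\sqrt2r]_+$, which satisfies the second inequality in (3.1). Since $\frac12\le q\le1$, we have $\lambda\le r\le\sqrt2\lambda$. It follows that $\delta\ge1-r$ and $\frac12\le\max\{\lambda,1-\lambda\}\le\delta\le1$.

Put $\tau=|2\lambda-1|$, so that $1/q=2/(1+\tau^2)$. If $\lambda\ge\frac12$, then $\sqrt2r\ge1$ and

$$\delta+\frac1q=\frac{1+\tau}2+\frac2{1+\tau^2}\le\frac52+\frac\tau2-\tau^2.$$

If $\lambda<\frac12$, then $1>\sqrt2r=(1-\tau)/\sqrt{1+\tau^2}\ge(1-\tau)/(1+\tau^2)$, and

$$\delta+\frac1q\le\frac{3-\tau}2+\frac{1+\tau}{1+\tau^2}\le\frac52+\frac\tau2-\tau^2.$$

In both situations $\delta+1/q\le41/16$. Since $1/D_*$ and $q_*$ are smaller than $32/41$, (3.2) follows. □

The oracle stores a piecewise affine function, a set of points at which its values are frozen, and a candidate minimizer $a+d$.

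**Definition 3.2.** Let $h>0$. An *$h$-state* consists of a subspace $V$, a unit vector $d\perp V$, a point $a\in V$, a number $\ell$, a finite set $\mathcal Z$, and a finite family $\mathcal P$ of affine functions with maximum $P$, such that:

- (A1) $\mathcal Z\subset V+\mathbb Rd$, and $P\ge\ell$ on $\mathcal Z$;
- (A2) every $\pi\in\mathcal P$ satisfies $\pi(a+d)\le0$, and $-\nabla\pi\in V+h\theta d$ for some $\theta\in[0,1]$;
- (A3) the function $H(x)=\ell+h^2-h\langle d,x\rangle$ belongs to $\mathcal P$.

Condition (A2) passes to convex combinations, and its inequality reads $\pi(a)\le h\theta$. Applied to $H$, it gives $\ell\le h$. Together with Lemma 2.3(i), it shows that every gradient of $f_P$ lies in $V+\mathbb Rd$.

**Lemma 3.3.** *Consider an $h$-state with $\dim V\le n-2$. Let $v\in V$, $y\in V+\mathbb Rd$ and $p=\mathbf{prox}_P(v)$. There is an $h$-state, marked by primes, with $V'\supset V$, $\dim V'=\dim V+1$ and $\mathcal P'\supset\mathcal P$, such that:*

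(i) *$P'=P$ on $\mathcal Z\cup\{p\}$, and $\mathcal Z'=\mathcal Z\cup\{p,\mathbf{prox}_{P'}(y)\}$;*

(ii) *$\nabla f_{P'}(y)\in V'$;*

(iii) *$\ell'=\ell-h^2\delta$ and $\|a'\|^2=\|a\|^2+1/q$, where $\delta\in[\frac12,\frac32]$ and $q>0$ satisfy (3.2).*

*Proof.* By Lemma 2.3(i) and (A2), $p\in V+\mathbb Rd$ and $\langle d,p\rangle\le h$. Hence $P(p)\ge H(p)\ge\ell$, and (A1) holds for $\mathcal Z_1:=\mathcal Z\cup\{p\}$.

*Step 1: a temporary piece.* Put $\sigma=\langle d,y\rangle/h$ and choose $u$ as in Lemma 3.1. Take a unit vector $\hat d\perp V+\mathbb Rd$, and define

$$K(x)=\ell-hu\langle\hat d,x\rangle,\qquad\widehat P=\max\{P,K\},\qquad\bar p=\mathbf{prox}_{\widehat P}(y).$$

Since $K=\ell$ on $\mathcal Z_1$, we have $\widehat P=P$ there. Lemma 2.3(i) provides $\bar\pi=\mu K+(1-\mu)\pi$, with $\mu\in[0,1]$ and $\pi\in\operatorname{conv}\mathcal P$, such that

$$\bar\pi\le\widehat P,\qquad\bar\pi(\bar p)=\widehat P(\bar p),\qquad\nabla\bar\pi=y-\bar p.$$

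Moreover, $K$ is active at $\bar p$ if $\mu>0$.

Let $\theta$ correspond to $\pi$ in (A2). Set $\kappa=\mu+(1-\mu)\theta$ and $\lambda=\mu/\kappa$, with $\lambda=0$ if $\mu=0$. Define $q,r,s$ by (2.2). Then

$$\bar p-y\in V+h\kappa\big((1-\lambda)d+u\lambda\hat d\big),\qquad\bar\pi(a)\le\mu\ell+(1-\mu)h\theta\le h\kappa.\tag{3.4}$$

Consequently,

$$K(\bar p)=\ell-h^2\kappa u^2\lambda,\qquad H(\bar p)=\ell+h^2\big(1-\sigma-\kappa(1-\lambda)\big).\tag{3.5}$$

If $\lambda>0$, then $K(\bar p)\ge H(\bar p)$, which means $\sigma\ge1+\kappa(s-1)$. So Lemma 3.1 applies and provides $\delta$.

*Step 2: the new state.* Let $c=(1-\lambda)/\sqrt q$, so that $c^2+r^2=1$. Define

$$e=cd+r\hat d,\quad d'=rd-c\hat d,\quad V'=V+\mathbb Re,\quad a'=a+e/\sqrt q,\quad\ell'=\ell-h^2\delta,$$

$$H'(x)=\ell'+h^2-h\langle d',x\rangle,\qquad\mathcal P'=\mathcal P\cup\{\bar\pi,H'\},\qquad\mathcal Z'=\mathcal Z_1\cup\{\bar p\}.$$

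The piece $K$ itself is not kept. Property (iii), condition (A3) and the inclusion $\mathcal Z'\subset V'+\mathbb Rd'$ are immediate. By (3.4),

$$-\nabla\bar\pi=\bar p-y\in V+h\kappa\sqrt q\,e\subset V'.\tag{3.6}$$

*Step 3: the frozen values.* Let $z\in\mathcal Z_1$. Then $\bar\pi(z)\le\widehat P(z)=P(z)$. Also $\langle d',z\rangle=r\langle d,z\rangle$, so $\delta\ge1-r$ gives

$$H'(z)\le(1-r)\ell+rH(z)\le P(z).$$

Thus $P'=P\ge\ell'$ on $\mathcal Z_1$.

By (3.6), $\langle d',\bar p\rangle=\langle d',y\rangle=h\sigma r$. Hence (3.1) and (3.5) give

$$\max\{\ell',H'(\bar p)\}=\ell'+h^2[1-\sigma r]_+\le K(\bar p)\le\bar\pi(\bar p).$$

Since also $P(\bar p)\le\bar\pi(\bar p)$, we obtain $P'(\bar p)=\bar\pi(\bar p)\ge\ell'$. This proves (A1). Lemma 2.3(ii), applied to $\bar\pi\le P'$, gives $\mathbf{prox}_{P'}(y)=\bar p$. This proves (i), and (ii) follows from (3.6).

*Step 4: condition (A2).* Take any member $\pi$ of $\mathcal P$, with its coefficient $\theta$. Since $d=ce+rd'$, we have $-\nabla\pi\in V'+h\theta r\,d'$. Using $1/\sqrt q\ge c$,

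$$\pi(a'+d')=\pi(a)-h\theta\big(c/\sqrt q+r\big)\le h\theta(1-c^2-r)=h\theta(r^2-r)\le0.$$

The piece $\bar\pi$ has coefficient $0$, and (3.4) and (3.6) give $\bar\pi(a'+d')=\bar\pi(a)-h\kappa\le0$. The piece $H'$ has coefficient $1$, and $H'(a'+d')=\ell'+h^2-h\le H(a+d)\le0$. □

### 3.2. Complexity analysis

We apply Lemma 3.3 in blocks of increasing length, reducing the scale $h$ between blocks.

**Theorem 3.4.** *Let $L>0$, $N\ge1$, $n\ge2N$ and $x_1\in\mathbb R^n$. For every algorithm of Definition 2.1 there is a convex $f:\mathbb R^n\to\mathbb R$, with an $L$-Lipschitz gradient and a minimizer $x^*\ne x_1$, such that the run on $f$ with $g=0$ satisfies*

$$f(x)-f(x^*)\ge\frac{L\|x_1-x^*\|^2}{\Delta(\sqrt N+4)^4}$$

*for every $x\in\operatorname{aff}\{x_1,\dots,x_{N+1}\}\cup\{y_1,\dots,y_N\}$.*

*Proof.* By scaling and translation, assume $L=1$ and $x_1=0$. Let $J$ be the least integer with $J(J+1)/2\ge N$. Then $J\le N$ and $J<\sqrt{2N}+1$. Divide the iterations into $J$ consecutive blocks. Block $j$ has $j$ iterations, except that the last block may be shorter.

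Before block $j$, the oracle holds $V,a,\mathcal Z,\mathcal P$ and a number $t_j>0$ such that

$$\mathcal Z\cup\{a\}\subset V,\qquad P\ge1/t_j\text{ on }\mathcal Z,\qquad\nabla\pi\in V\text{ and }\pi(a)\le0\text{ for all }\pi\in\mathcal P.\tag{3.7}$$

In addition, $V$ always contains the gradients already returned at the points $y_k$. Initially $V=\{0\}$, $a=0$, $t_1=4$, and $\mathcal Z$ and $\mathcal P$ are empty.

*Opening a block.* Set $h=1/t_j$ and $\ell=h-h^2$. Choose a unit vector $d\perp V$, and add $H(x)=h-h\langle d,x\rangle$ to $\mathcal P$. By (3.7), this leaves $P$ unchanged on $\mathcal Z$ and produces an $h$-state.

*Answering an iteration.* By (2.1), $v_k\in V$. Return the value and gradient of $f_P$ at $v_k$. This gradient lies in $V+\mathbb Rd$, so the algorithm next selects $y_k\in V+\mathbb Rd$. Apply Lemma 3.3, return the value and gradient of $f_{P'}$ at $y_k$, and pass to the new state. The gradient returned at $y_k$ lies in $V'$, as required.

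*Closing a block.* Put $S_j=1+\sum\delta$ and $T_j=1+\sum1/q$, where the sums run over the iterations of the block. Replace $V$ by $V+\mathbb Rd$ and $a$ by $a+d$, and set

$$t_{j+1}=t_j+S_j+9.$$

Over the whole block, $\|a\|^2$ has increased by $T_j$, and the level has become $\ell=(t_j-S_j)/t_j^2$.

To restore (3.7), it remains to check that $\ell\ge1/t_{j+1}$. Since $t_1=4$ and $S_i\ge i/2$ for $i<J$, induction gives

$$t_j\ge\tfrac14(j+1)^2+\tfrac32(j+1)\qquad(j\le J).$$

Since $S_j\le\frac32(j+1)$, it follows that $9(t_j-S_j)\ge S_j^2$. Equivalently, $(t_j-S_j)t_{j+1}\ge t_j^2$, which is the required inequality.

*The hard function.* The construction uses $N+J\le n$ dimensions. After the last block, define

$$Q=\max\{P,0\},\qquad f=f_Q,\qquad x^*=a,\qquad t=t_{J+1}.$$

Then $f\ge0$ and $f(x^*)\le Q(x^*)=0$. So $x^*$ is a minimizer, and $R^2=\|x^*\|^2=\sum_jT_j>0$.

The function $Q$ dominates every earlier $P$. The value at each point of $\mathcal Z$ is positive and has not changed since that point was inserted. By Lemma 2.3(ii), every answer given was therefore the true value and gradient of $f$. As the algorithm is deterministic, the constructed run is its run on $f$.

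Let $V,H,\ell,h$ refer to the state just before the last block is closed. Every $x\in\operatorname{aff}\{x_1,\dots,x_{N+1}\}$ lies in $V$, so

$$f(x)\ge f_H(x)=\ell+h^2/2\ge1/t.$$

Also $f(y_k)\ge Q(\mathbf{prox}_Q(y_k))\ge1/t$, because $\mathbf{prox}_Q(y_k)\in\mathcal Z$.

Finally, sum (3.2) over all iterations. Since $1/D_*$ and $q_*$ are below $4/5$,

$$\frac t{D_*}+q_*R^2\le2N+\frac{4+10J}{D_*}+q_*J\le2N+\frac45(4+11J)\le2(\sqrt N+4)^2.$$

By the arithmetic-geometric mean inequality, the left side is at least $2\sqrt{tR^2/\Delta}$. Hence $1/t\ge R^2/\big(\Delta(\sqrt N+4)^4\big)$. □

## 4. An Optimized Doubly-Inertial Extragradient Algorithm

In this section $g=0$. We give an algorithm that attains the constant in Theorem 3.4.

### 4.1. Algorithmic framework

Like DEGA, the algorithm extrapolates from $x_k$ by two different amounts in one direction. Here the direction is supplied by an auxiliary sequence $z_k$, as in OGM.

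---

**Algorithm 1** Optimized doubly-inertial extragradient algorithm.

Choose $x_1\in\mathbb R^n$ and set $z_1=x_1$. Take $s_*,A_*,\nu,\Delta$ from Lemma 2.4. For $k=1,2,\dots$, set

$$m_k=1-1/k,\qquad s_k=m_ks_*/L,\qquad\eta_k=1/L+A_*s_k,$$

and compute

$$\begin{aligned}w_k&=x_k+(1-m_k^2)(z_k-x_k),\\ v_k&=x_k+\tfrac\nu{1+\nu}(w_k-x_k),\\ y_k&=w_k-s_k\nabla f(v_k),\\ x_{k+1}&=w_k-\eta_k\nabla f(y_k),\\ z_{k+1}&=z_k+\frac{\Delta(k-\frac12)}{L\eta_k}(x_{k+1}-w_k).\end{aligned}$$

---

**Remark 4.1.** By induction, $z_k,w_k,v_k\in\operatorname{aff}\{x_1,\dots,x_k\}$, so Algorithm 1 satisfies Definition 2.1. Its parameters do not depend on $N$. The step sizes $s_k$ and $\eta_k$ tend to approximately $0.877/L$ and $1.906/L$, and the second inertial step is about $0.642$ times the first.

### 4.2. Convergence analysis

We normalize $L=1$ and $f(x^*)=0$. Write $\xi_k=\nabla f(v_k)$ and $\zeta_k=\nabla f(y_k)$, and define $\psi_0=0$ and

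$$\psi_k=f(y_k)-\tfrac12\|\zeta_k\|^2+bm_k^2\|\xi_k-A_*\zeta_k\|^2\qquad(k\ge1).$$

**Lemma 4.2.** *For every $k\ge1$ and $x\in\mathbb R^n$,*

$$\psi_k\ge f(x)+\langle\nabla f(x),x_{k+1}-x\rangle+\big(\tfrac12-br_*^2\big)\|\nabla f(x)\|^2.$$

*In particular, $\psi_k\ge f(x_{k+1})$.*

*Proof.* Put $\omega=m_k(\xi_k-A_*\zeta_k)$. The updates give $y_k-\zeta_k=x_{k+1}-s_*\omega$. By Lemma 2.2 and $s_*=2br_*$,

$$\psi_k\ge f(x)+\langle\nabla f(x),x_{k+1}-x\rangle+\tfrac12\|\nabla f(x)\|^2-2br_*\langle\nabla f(x),\omega\rangle+b\|\omega\|^2.$$

The last two terms sum to at least $-br_*^2\|\nabla f(x)\|^2$. For the final assertion, take $x=x_{k+1}$ and note that $br_*^2=s_*r_*/2<\frac12$. □

**Theorem 4.3.** *Let $g=0$, and let $f$ be convex with an $L$-Lipschitz gradient and a minimizer $x^*$. Then Algorithm 1 satisfies, for every $N\ge1$,*

$$f(x_{N+1})-f(x^*)\le\frac{L\|x_1-x^*\|^2}{\Delta N^2}.$$

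*Proof.* Keep the normalization above. Fix $k$, and omit the index from $m,v,w,y,\xi,\zeta$. Apply Lemma 2.2 to the points $v$ and $y$ in both orders, with weights $1+\nu$ and $\nu$. This gives

$$f(v)\ge f(y)+\langle(1+\nu)\zeta-\nu\xi,v-y\rangle+\big(\nu+\tfrac12\big)\|\xi-\zeta\|^2.\tag{4.1}$$

The definitions of $v$ and $y$ imply

$$v-y=v-w+ms_*\xi,\qquad x_k-v=\nu(v-w),\qquad x_k-w=(1+\nu)(v-w).$$

For $k\ge2$, insert (4.1) into Lemma 4.2, taken at index $k-1$ and $x=v$. The terms $\langle\xi,v-w\rangle$ cancel, leaving

$$\begin{aligned}\psi_{k-1}\ge{}&f(y)+\langle\zeta,x_k-w\rangle+\big(1+\nu-\nu ms_*-br_*^2\big)\|\xi\|^2\\&-\big(1+2\nu-(1+\nu)ms_*\big)\langle\xi,\zeta\rangle+\big(\nu+\tfrac12\big)\|\zeta\|^2.\end{aligned}$$

By (2.4), this is the same as

$$\begin{aligned}\psi_{k-1}\ge{}&f(y)-\tfrac12\|\zeta\|^2+\langle\zeta,x_k-w\rangle+b\|\xi-A_*\zeta\|^2+\Delta\|\zeta\|^2\\&+(1-m)s_*\big(\nu\|\xi\|^2-(1+\nu)\langle\xi,\zeta\rangle\big).\end{aligned}\tag{4.2}$$

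On the other hand, Lemma 2.2 at the points $x^*$ and $y$ gives

$$0\ge f(y)-\tfrac12\|\zeta\|^2+\langle\zeta,x^*-w\rangle+ms_*\langle\xi,\zeta\rangle+\|\zeta\|^2.\tag{4.3}$$

Add $m^2$ times (4.2) to $1-m^2$ times (4.3). For $k=1$ we have $m=0$, so (4.2) is not needed. Since $w=m^2x_k+(1-m^2)z_k$, we obtain

$$m^2\psi_{k-1}\ge\psi_k+(1-m^2)\langle\zeta,x^*-z_k\rangle+(m^2\Delta+1-m^2)\|\zeta\|^2+E,\tag{4.4}$$

where

$$E=\frac{s_*}k\big(\nu\|m\xi\|^2+(1-m\nu)\langle m\xi,\zeta\rangle\big)\ge-\frac{s_*(1-m\nu)^2}{4\nu k}\|\zeta\|^2\ge-\frac{\|\zeta\|^2}{4k}.$$

The last step uses $s_*<1<\nu<2$.

Put $\gamma=\Delta(k-\frac12)$, so that $z_{k+1}=z_k-\gamma\zeta$. Multiply (4.4) by $\Delta k^2$ and use the bound on $E$. The coefficient of the inner product becomes $2\gamma$, and that of $\|\zeta\|^2$ becomes

$$\Delta\big(\Delta(k-1)^2+\tfrac74k-1\big)\ge\gamma^2,$$

because $\frac43<\Delta<\frac74$. Therefore

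$$\Delta k^2\psi_k+\|z_{k+1}-x^*\|^2\le\Delta(k-1)^2\psi_{k-1}+\|z_k-x^*\|^2.$$

Summing over $k$ gives $\Delta N^2\psi_N\le\|x_1-x^*\|^2$, and Lemma 4.2 completes the proof. □

## 5. Comparisons with Single-Gradient Methods

Let $\mathcal E_N$ be the infimum, over the algorithms of Definition 2.1, of the worst-case ratio $(f(x_{N+1})-f(x^*))/(LR^2)$. The worst case is taken over problems with $g=0$ and $R>0$ in all dimensions. Theorems 3.4 and 4.3 give the following.

**Corollary 5.1.** *For every $N\ge1$,*

$$\frac1{\Delta(\sqrt N+4)^4}\le\mathcal E_N\le\frac1{\Delta N^2}.$$

*In particular, $N^2\mathcal E_N\to1/\Delta\approx0.592$.*

To guarantee the ratio $\varepsilon$ on smooth problems, the best algorithm of the class needs $(1+o(1))/\sqrt{\Delta\varepsilon}$ iterations, whereas OGM needs $(1+o(1))/\sqrt\varepsilon$. The extragradient algorithm thus uses about $23\%$ fewer iterations and $54\%$ more gradients. Table 1 compares the methods at equal cost.

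**Table 1.** Leading coefficient of $LR^2/N^2$ after $2N$ gradient evaluations.

| Method | Coefficient |
|---|---|
| Any algorithm of Definition 2.1, including DEGA and OEGA | at least $1/\Delta\approx0.592$ |
| Algorithm 1 ($g=0$) | $1/\Delta$ |
| FISTA [2] | at most $0.5$ |
| OGM [11] ($g=0$) and OptISTA [10] | $0.25$ |

**Corollary 5.2.** *Let $N\ge10^4$. For every algorithm of Definition 2.1 there is a smooth convex problem on $\mathbb R^{2N}$ on which its error after $N$ iterations exceeds that of FISTA after $2N$ iterations from the same point.*

*Proof.* We have $\Delta(\sqrt N+4)^4\le1.691\cdot1.04^4N^2<2N^2$. So the error in Theorem 3.4 exceeds $LR^2/(2N^2)$. By [2, Theorem 4.4], the error of FISTA with step size $1/L$ is at most $2LR^2/(2N+1)^2$, which is smaller. □

**Remark 5.3.** The loss comes from leaving the predicted points out of the inertial steps. If they were admitted into the affine hull in Definition 2.1, then $N$ iterations could reproduce $2N$ steps of OGM. Algorithms that retain these points, such as the accelerated extragradient method of [4], are not covered by Theorem 3.4.

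**Remark 5.4.** The loss does not occur for quadratic $f$ with $g=0$. There, one extragradient iteration with $\eta=\gamma_1+\gamma_2$ and $s=\gamma_1\gamma_2/\eta$ equals two gradient steps of sizes $\gamma_1$ and $\gamma_2$. With Chebyshev step sizes, $N$ iterations therefore attain $LR^2/(2(4N+1)^2)$, the optimal bound for $2N$ gradients [15]. A quadratic example could not have proved Theorem 3.4.

## 6. Conclusions

We determined the asymptotic worst-case complexity of the inertial extragradient algorithms of Definition 2.1 on smooth convex problems. Better parameters and longer histories cannot take DEGA or OEGA past $(1-o(1))LR^2/(\Delta N^2)$, and two inertial steps with one auxiliary vector already attain this bound. The lower bound holds for the composite problem (1.1) as well. We do not know whether it is attained for general nonsmooth $g$, or how the constant changes when line searches are allowed.
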